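# The Limits of Vicinity-Informed Analysis for Kernel Classification under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vicinity-informed analysis (Fujikawa et al., 2024) shows that the $k$-nearest neighbor classifier can learn from source data even at target points outside the source support. We determine how far this guarantee extends to support vector machines, kernel ridge regression and their relatives with a fixed kernel. On the line, the Laplace kernel inherits it. In dimension two or more, no continuous kernel does, even if the vicinity is shrunk by an arbitrary constant factor. In particular, for every strictly positive definite kernel we construct a finitely supported problem with vicinity exponents zero and a noiseless target. With probability exponentially close to one, nearest neighbors make no error on it, while the support vector machine errs on the entire target for every value of the regularization parameter.

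## 1 Introduction

A classifier is often trained on a source distribution $P$ and deployed on a different target distribution $Q$. Under covariate shift (Shimodaira, 2000), the two share the regression function $\eta(x)=\Pr(Y=1\mid X=x)$ and differ only in their feature marginals $P_X$ and $Q_X$. The most basic guarantee in this setting is *source sample-size consistency*: the excess error on the target vanishes as the source sample grows.

Kpotufe and Martinet (2021) and Pathak et al. (2022) prove such guarantees under conditions that force the source support to contain the target support. Fujikawa et al. (2024) remove this restriction. For a $(C_\alpha,\alpha)$-Hölder $\eta$, they use the dissimilarity

$$\Delta_{\mathcal V}(P,Q;r)=\int\inf_{x'\in\mathcal V(x)}\frac{1}{P_X(B(x',r))}\,Q_X(dx),$$

where $\mathcal V=\mathcal V_{1/2}$ is a member of the family of vicinities

$$\mathcal V_\lambda(x)=\{x':C_\alpha\rho(x,x')^\alpha<\lambda|\eta(x)-\tfrac12|\}\cup\{x\}.$$

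They obtain consistency when $\Delta_{\mathcal V}$ grows polynomially in $1/r$.

This guarantee is proved for one algorithm, the $k$-nearest neighbor ($k$-NN) classifier. The empirical successes that motivate it come from learners that minimize a surrogate loss over a rich function class. It is natural to try to extend the theorem to such learners, and kernel machines are the first test case. With a fixed universal kernel they are consistent in the absence of shift (Steinwart, 2005), and hence whenever $Q_X\ll P_X$. One is also free to design the kernel for the purpose and to decrease $\lambda$.

**Our lower bound and contributions.** We show that this extension is possible only on the line.

> **Theorem 1 (Informal).** A kernel machine that is source sample-size consistent whenever $\Delta_{\mathcal V}$ grows polynomially exists if and only if the input dimension is $d=1$.

- We rule out every continuous kernel, for every $\alpha$ and every $\lambda>0$, under the hinge loss when $d\ge2$ and under smooth losses when $d\ge3$. No smoothness, stationarity or spectral condition on the kernel is needed. A single problem defeats all regularization parameters at once.
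- For smooth losses in the plane, a different construction rules out every kernel and every regularization schedule with a Lipschitz $\eta$.
- For $d=1$, we prove that the Laplace kernel is consistent with the original vicinity $\mathcal V$, under both the hinge loss and the square loss.

Proofs omitted from the main text are in Appendix A.

## 2 Preliminaries

**Notations.** The input space $\mathcal X\subset\mathbb R^d$ is compact with nonempty interior, $\rho$ is the Euclidean distance, and $B(x,r)$ is the closed ball. A function is $(L,\alpha)$-Hölder if $|f(x)-f(x')|\le L\rho(x,x')^\alpha$. Throughout, $\alpha\in(0,1]$ and $\lambda\in(0,1/2]$. We write $|A|$ for the Lebesgue measure of $A$.

### 2.1 Classification under Covariate Shift

The learner receives $n$ independent pairs $(X_i,Y_i)\sim P$ with $Y_i\in\{0,1\}$. With $h^*=\mathbb 1\{\eta\ge1/2\}$, the excess error of a classifier $h$ is

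$$\mathcal E_Q(h)=\int|2\eta-1|\,\mathbb 1\{h\ne h^*\}\,dQ_X .$$

A learner $\hat h$ is source sample-size consistent on $(P,Q)$ if $\mathbb E\,\mathcal E_Q(\hat h)\to0$ as $n\to\infty$.

### 2.2 Kernel Machines

A *kernel* is a continuous, symmetric, positive semidefinite function $K$ on $\mathcal X\times\mathcal X$. We write $K_x=K(x,\cdot)$, and $\mathcal H$ is the reproducing kernel Hilbert space, with norm $\|\cdot\|$. The kernel is *strictly positive definite* if the $K_x$ are linearly independent. Given a loss $\phi$ and $\gamma>0$, let

$$\hat F_\gamma=\arg\min_{F\in\mathcal H}\ \frac1n\sum_{i=1}^n\phi\big((2Y_i-1)F(X_i)\big)+\gamma\|F\|^2,\qquad \hat h_\gamma=\mathbb 1\{\hat F_\gamma\ge0\}.$$

We consider two kinds of loss. The *hinge loss* $\phi(t)=(1-t)_+$ gives the support vector machine (SVM). A *smooth loss* is a convex $\phi\ge0$ that is $C^2$ near $0$ and satisfies $\phi'(0)<0<\phi''(0)$. Examples are the square loss $(1-t)^2$, which gives kernel ridge regression, and the logistic, exponential and squared hinge losses.

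A *kernel machine* consists of a kernel, one of these losses, and a sequence $(\gamma_n)$.

### 2.3 Difficulty of a Pair $(P,Q)$

Fujikawa et al. (2024) assume that $\eta$ is Hölder, that $Q_X(0<|\eta-\frac12|\le t)\le C_\beta t^\beta$, and that

$$\Delta_{\mathcal V}(P,Q;r)=O(r^{-\tau}),\qquad \Delta_{\mathcal V}(Q,Q;r)=O(r^{-\psi}).$$

Our lower bounds use only the easiest such pairs.

**Definition 1 (Elementary pair).** A pair $(P,Q)$ is *$(\alpha,\lambda)$-elementary* if $\eta$ is $(C_\alpha,\alpha)$-Hölder for some $C_\alpha$, both marginals are finitely supported, and $\mathcal V_\lambda(x)$ contains an atom of $P_X$ for every atom $x$ of $Q_X$.

An elementary pair has $\tau=\psi=0$ and satisfies the noise condition for every $\beta$. It is also easy for $k$-NN. If $k$ is a small enough constant fraction of $n$, then with probability $1-e^{-\Omega(n)}$ all $k$ neighbors of a target atom $x$ lie in $\mathcal V(x)$. By Hoeffding's inequality, $k$-NN then has zero excess error with probability $1-e^{-\Omega(n)}$.

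## 3 Main Result

**Lower bounds.** Our main result says that elementary pairs already defeat every kernel.

**Theorem 2.** *Suppose that $\phi$ is the hinge loss and $d\ge2$, or that $\phi$ is smooth and $d\ge3$. For every kernel $K$ and all $\alpha,\lambda$, there are an $(\alpha,\lambda)$-elementary pair and constants $c,C>0$ such that, for all $n$,*

$$\Pr\Big(\inf_{\gamma>0}\mathcal E_Q(\hat h_\gamma)\ge c\Big)\ge1-Ce^{-cn}.$$

*If $K$ is strictly positive definite, $Q_X$ is a point mass. If in addition $\phi$ is the hinge loss, the infimum equals $1$ with the stated probability.*

**Theorem 3.** *Suppose that $\phi$ is smooth and $d=2$. For every kernel $K$, every $\lambda$ and every sequence $(\gamma_n)$, there is a $(1,\lambda)$-elementary pair with $\limsup_n\mathbb E\,\mathcal E_Q(\hat h_{\gamma_n})>0$.*

These theorems have the following consequences.

1. The hard pair does not change with $n$. Consistency itself fails, so no weaker rate can be recovered.
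2. In Theorem 2, no rule for tuning $\gamma$ helps, including an oracle that knows $Q$.
3. Pooling a fixed number $n_Q$ of target samples with the source sample does not help either. Replace $Q_X$ by $(P_X+Q_X)/2$, which keeps the pair elementary. With probability $2^{-n_Q}$, all target samples come from the first component. On this event the pooled sample is drawn from $P$, and the lower bound on the excess error is at most halved.

**Upper bounds.** Neither the condition $d\ge2$ nor the requirement that the kernel be fixed can be dropped. In the next two statements, $\eta$ is Hölder and $\Delta_{\mathcal V}(P,Q;r)<\infty$ for all $r>0$.

**Theorem 4.** *Let $d=1$, $K(x,x')=e^{-|x-x'|}$, and let $\phi$ be the hinge or the square loss. If $\gamma_n\to0$ and $n\gamma_n^2\to\infty$, then $\mathbb E\,\mathcal E_Q(\hat h_{\gamma_n})\to0$.*

**Proposition 5.** *In every dimension, the SVM with $\gamma=1$ and the $n$-dependent kernel $e^{-\rho(x,x')\sqrt{\log n}}$ is source sample-size consistent.*

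Theorems 2–4 together give Theorem 1. The machine in Proposition 5 is regularized so heavily that it coincides with a Parzen window rule, so it is a local vote like $k$-NN.

**Comparison with Fujikawa et al. (2024).** Their theorem gives polynomial rates for $k$-NN on every pair constructed here. Their worked example and their experiments are all one-dimensional, which by Theorem 4 is the one setting where a fixed kernel can share the consistency of $k$-NN.

**Example.** Let $K=e^{-\rho^2/2}$ on $[-1,1]^2$. Put source atoms at $(0,\epsilon)$, $(0,-\epsilon)$ and $a=(1,0)$, with noisy labels whose Bayes values are $1,0,1$. Put the target at $x=(1,-\delta)$. If $\eta$ is close to $1/2$ at the first two atoms, a fixed small $\delta$ gives $a\in\mathcal V_\lambda(x)$ for all $\epsilon$.

For large $n$ and small $\gamma$, the SVM interpolates the values $1,-1,1$. The part of the interpolant that is even in the second coordinate stays bounded as $\epsilon\to0$. The odd part at $x$ equals

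$$-\frac{2e^{-(1+\delta^2+\epsilon^2)/2}\sinh(\delta\epsilon)}{1-e^{-2\epsilon^2}}\longrightarrow-\infty .$$

So two distant atoms overrule the neighbor $a$. For the Laplace kernel the odd part stays bounded, and a general kernel requires a more elaborate configuration.

## 4 Analyses

In Sections 4.1–4.4, $K$ is strictly positive definite, $d\ge2$, and $\alpha,\lambda$ are fixed. Choose an interior point $o$ of $\mathcal X$, an open ball $O\subset\mathcal X$ around it, and $C_0\ge1$ such that $1/C_0\le K_o\le C_0$ on $O$.

### 4.1 Bounding Excess Error via Traps

We first reduce the lower bounds to a deterministic problem.

**Definition 2 (Trap).** A *trap* consists of a finite set $S\subset\mathcal X$, a function $F=\sum_{s\in S}c_sK_s$, an $(L,\alpha)$-Hölder function $f:S\to[-1,1]$, and points $a\in S$ and $x\in\mathcal X$, such that:

- on $S$, $F=\operatorname{sign}f$ if the loss is the hinge loss, and $F=f$ if it is smooth;
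- $2L\rho(a,x)^\alpha<\lambda f(a)$ and $F(x)<0$.

The trap is *aligned* if $c_sf(s)>0$ for all $s\in S$.

For a smooth loss we can rescale $(F,f,L)$, so the condition $|f|\le1$ may be ignored. Alignment lets us choose the source masses so that the whole regularization path stays close to the ray through $F$.

Say that a set $I\subset(0,\infty)$ is *defeated* if there is an $(\alpha,\lambda)$-elementary pair with $Q_X=\delta_x$ and $\eta(x)>1/2$ such that, with probability at least $1-Ce^{-cn}$, $\hat F_\gamma(x)<0$ for all $\gamma\in I$.

**Lemma 6.** *(a) If an aligned trap exists, $(0,\infty)$ is defeated. (b) If $\phi$ is smooth and a trap exists, $(0,\gamma_0]$ is defeated for some $\gamma_0>0$. (c) If $\phi$ is smooth, $[\gamma_1,\infty)$ is defeated for every $\gamma_1>0$.*

Very rough kernels admit traps with two points.

**Lemma 7.** *Let $\phi$ be smooth, and suppose that no aligned trap exists. Then for every $b\in O$, the ratio $K_b/K_o$ is $\alpha$-Hölder on every closed ball in $O\setminus\{o,b\}$.*

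### 4.2 Two Layers That Are Expensive to Separate

We replace the two distant atoms of the example by two parallel layers. They are parallel in coordinates supplied by the kernel. Let $d'=2$ for the hinge loss and $d'=3$ for a smooth loss, and assume $d\ge d'$.

**Lemma 8.** *There are a finite set $Z\subset O$ containing $o$, points $x_1,\dots,x_{d'}\in Z$, and a closed ball $\Omega\subset O\setminus Z$ with the following property. For $u=(K_{x_1},\dots,K_{x_{d'}})/K_o$, the set $A=u(\Omega)\cap\operatorname{conv}u(Z)\subset\mathbb R^{d'}$ has positive measure.*

Since $d\ge2$, the open set $O\setminus\Omega$ is connected. Fix a polygonal path $\Gamma\subset O\setminus\Omega$ through all points of $Z$, and let $r_0>0$ be its distance from $\Omega$.

For the hinge loss, put $L=2r_0^{-\alpha}$. For a smooth loss, Lemma 7 lets us assume that $u$ is $(L_u,\alpha)$-Hölder on $\Omega$, since otherwise we already have an aligned trap. We then put $L=\max\{2r_0^{-\alpha},4L_u\}$.

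Finally, fix a finite sequence $N$ of points along $\Gamma$. It includes $Z$ and the corners of $\Gamma$, and consecutive points $a,x$ satisfy $2L\rho(a,x)^\alpha<\lambda$.

**Lemma 9.** *There are a constant $C$ and a sequence of tuples $(T,y,m,\kappa,G)$, with $T\subset\Omega$ finite, $y:T\to\{\pm1\}$, $m\in(0,1]$ and $\kappa\to0^+$, such that:*

- *(L1) $G=\sum_{z\in Z}g_zK_z$ with $\sum|g_z|\le C$. On $N$, $|G|\ge1/C$ and $G$ takes both signs.*
- *(L2) $\kappa m/C\le y(s)G(s)\le C\kappa m$ for all $s\in T$.*
- *(L3) The element $F_0$ of least norm in $\mathcal C=\{F\in\mathcal H:yF\ge m\text{ on }T\}$ satisfies $\kappa\|F_0\|^2\to\infty$.*
- *(L4) For a smooth loss, $my$ is $(L,\alpha)$-Hölder on $T$. For the hinge loss, $m=1$.*

The layers lie on the two sides of a random hyperplane. The dimension enters because the Radon transform in $\mathbb R^{d'}$ gains $(d'-1)/2$ derivatives. The hinge loss needs half a derivative, and a smooth loss needs a full one.

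### 4.3 From Layers to a Trap

The layers force $F_0$ to be large somewhere on $N$. This is not yet a trap, because a source atom placed next to the target could cancel the effect. The next lemma shows that it cannot do so everywhere along $\Gamma$.

**Lemma 10.** *Under the conclusions of Lemma 9, there is an aligned trap with the above constant $L$ in which $a,x\in\Gamma$, $S\subset T\cup\{a\}$ and $f(a)=1$.*

### 4.4 Smooth Losses in the Plane

Here the Radon transform gains too little. We instead insert pairs of nodes at ever smaller scales, each perpendicular to the current gradient of the interpolant. The data remain uniformly Lipschitz, while each pair increases the squared gradient by a fixed amount.

**Lemma 11.** *If $\phi$ is smooth, $d=2$ and $\alpha=1$, a trap exists.*

### 4.5 Proof of Theorems 2 and 3

Suppose first that $K$ is not strictly positive definite. Then $\sum_ic_iK_{s_i}=0$ for some distinct points $s_i$ and nonzero $c_i$ with $c_1<0$. Let $P_X=Q_X$ be uniform on these points, and let $\eta$ be a Hölder function with $\eta(s_i)=\mathbb 1\{c_i>0\}$. Every $F\in\mathcal H$ satisfies $\sum_ic_iF(s_i)=0$, whereas classifying all the points correctly would make this sum positive. Both theorems follow in this case.

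Now let $K$ be strictly positive definite. In the setting of Theorem 2, Lemmas 7–10 give an aligned trap, and Lemma 6(a) applies. For the hinge loss, the extension (1) in the proof of Lemma 6 has $f(x)=1$, because $f(a)=1$ and $Lr_0^\alpha\ge2$. Thus $\eta(x)=1$ and the excess error is $1$.

In the setting of Theorem 3, apply Lemmas 11 and 6(b) if $\liminf\gamma_n=0$, and Lemma 6(c) otherwise. ∎

## 5 Related Work

Guarantees under covariate shift for Hölder regression functions are known for nearest neighbors (Kpotufe and Martinet, 2021), local averaging (Pathak et al., 2022) and trees (Galbraith and Kpotufe, 2023). The lower bounds in this line of work apply to all algorithms. Ours concern problems that are statistically easy, and they separate two families of algorithms.

Positive results for kernel methods under shift assume that the target function lies in $\mathcal H$, or control the likelihood ratio, or both (Ma et al., 2023; Wang, 2023; Feng et al., 2023). Wei et al. (2026) give upper bounds on the extrapolation error of polynomial and kernel regression.

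The closest negative result is that of Gogolashvili et al. (2023). They show that unweighted ridge regression converges to the wrong projection in a misspecified model, and they repair this by importance weighting. Our result also covers universal kernels, and outside the source support there are no importance weights. Rakhlin and Zhai (2019) and Buchholz (2022) prove that Laplace and Sobolev kernels are inconsistent when they interpolate noise, without any shift. Hou and Li (2026) construct particular kernels with large bias over Hölder classes. Theorem 2 applies to every kernel and every amount of regularization.

The stability of kernel interpolation is usually measured by Lebesgue constants (De Marchi and Schaback, 2010). The Laplace kernel on the line has Lebesgue constant at most one (Song et al., 2013), and the same maximum principle underlies Theorem 4. A large Lebesgue constant does not by itself give a trap. It concerns the size of the interpolant of arbitrary bounded data, whereas we need a wrong sign next to a node, Hölder data for smooth losses, and aligned coefficients.

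Several of our tools are classical. Lemma 8 uses the argument of Nöbeling's projection theorem in dimension theory. Lemma 9 uses the Sobolev smoothing of the Radon transform (Natterer, 1986), applied to a Hilbert-valued function. The search for ever larger derivatives in Lemma 11 is in the spirit of Preiss (1990).

## 6 Conclusion

The vicinity-informed guarantee extends from $k$-NN to a machine with a fixed kernel exactly when the input is one-dimensional. In higher dimensions it fails on finitely supported problems with the best possible exponents. A theory of support non-containment for these learners must therefore restrict the source data far from a target point as well as near it.

**Limitations.** The hard pair and its constants depend on the kernel, and we do not bound the size of its support. The lower bounds do not cover kernels that change with the sample, and Proposition 5 shows that they cannot do so in general. One case remains open: a smooth loss in the plane, with a kernel designed for a single exponent $\alpha<1$.

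## A Missing Proofs

### A.1 Proof of Lemma 6

Extend $f$ to an $(L,\alpha)$-Hölder function $\mathcal X\to[-1,1]$ by

$$f(z)=\min\Big\{1,\ \min_{s\in S}\big(f(s)+L\rho(z,s)^\alpha\big)\Big\}.\tag{1}$$

Then $f(x)>f(a)/2$, so $L\rho(a,x)^\alpha<\lambda f(x)$. Put $\eta=(1+\delta f)/2$ and $C_\alpha=\delta L/2$, where $\delta=1$ for the hinge loss and $\delta$ is chosen below for a smooth loss. Then $a\in\mathcal V_\lambda(x)$.

Let $Q_X$ be the point mass at $x$, and let $P_X$ have masses $p_s>0$ on $S$. In case (a), take $p_s=\omega c_s/f(s)$, where $\omega>0$ normalizes.

Let $\hat p_s^+$ and $\hat p_s^-$ be the empirical frequencies of $(s,1)$ and $(s,0)$. By Hoeffding's inequality, it suffices to prove the claims whenever these lie within a fixed tolerance of their means. The empirical risk is $\sum_s\hat R_s(F(s))$, where $\hat R_s(v)=\hat p_s^+\phi(v)+\hat p_s^-\phi(-v)$. A function $\hat F=\sum_s\hat c_sK_s$ is the minimizer if and only if

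$$-2\gamma\hat c_s\in\partial\hat R_s(\hat F(s))\quad\text{for all }s\in S.\tag{2}$$

**Hinge loss.** Put $\hat b_s=\hat p_s^+-\hat p_s^-$, whose mean is $\omega c_s$. The number $-\hat b_s$ is a subgradient of $\hat R_s$ at every point of $[-1,1]$. At the minimizer $\operatorname{sign}\hat b_s$, so is $-\theta\hat b_s$ for every $\theta\in[0,1]$.

We have $F(s)=\operatorname{sign}c_s$. Hence, if $\hat b_s/(\omega c_s)\ge1/2$ for all $s$, condition (2) gives $\hat F_\gamma=F$ for all $\gamma\le\omega/4$.

The population version of (2) shows that the population minimizer is $F_\gamma=\min\{1,\omega/(2\gamma)\}F$. For $\gamma\ge\omega/4$ this gives $F_\gamma(x)\le\omega F(x)/(4\gamma)$.

The empirical and population objectives are $2\gamma$-strongly convex. Their difference is $\varepsilon$-Lipschitz on $\mathcal H$, where $\varepsilon$ tends to zero with the tolerance. Adding the two strong convexity inequalities gives $\|\hat F_\gamma-F_\gamma\|\le\varepsilon/(2\gamma)$. So for small $\varepsilon$ and all $\gamma\ge\omega/4$,

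$$\hat F_\gamma(x)\le\frac{\omega F(x)+2\varepsilon\|K_x\|}{4\gamma}<0 .$$

**Smooth loss.** Let $\mathbf K$ be the Gram matrix of $S$, and put $\mathbf k=(K(s,x))_{s\in S}$ and $\mathbf P=\operatorname{diag}(p_s)$. For $t\in[0,1]$, a positive diagonal matrix $\mathbf D$ and a vector $b$, define

$$\Xi(t,\mathbf D,b)=\mathbf k^\top\big((1-t)\mathbf D\mathbf K+tI\big)^{-1}b .$$

This function is continuous because $\mathbf D\mathbf K$ has positive eigenvalues. We relate $t$ to $\gamma$ by $t=2\gamma/(2\gamma+\phi''(0))$. In each case, $\Xi(t,\mathbf P,\mathbf Pf)$ is negative on the relevant compact interval of $t$:

- In (a), $\mathbf P\mathbf Kc=\mathbf Pf=\omega c$. So $\Xi=\omega F(x)/((1-t)\omega+t)<0$ on $[0,1]$.
- In (b), take uniform masses. Then $\Xi=F(x)<0$ at $t=0$, so $\Xi<0$ on some $[0,t_0]$.
- In (c), we use no trap. Take $S=\{a,x\}$ with $K(a,x)>0$, $f(a)=-1$ and $f(x)=1$. As $p_x\to0$, $\Xi$ tends to $-K(a,x)/((1-t)K(a,a)+t)$, uniformly on $[t_1,1]$ for any $t_1>0$. Fix a small $p_x>0$. The pair is elementary because $x$ is a source atom.

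By compactness, $\Xi$ remains negative on that interval for all $(\mathbf D,b)$ in a neighborhood $\mathcal N$ of $(\mathbf P,\mathbf Pf)$. This neighborhood does not depend on $\delta$.

Fix a small $r>0$. As $\delta$ and the tolerance tend to zero, $\sum_s\hat R_s(v_s)$ converges locally uniformly to $\sum_sp_s(\phi(v_s)+\phi(-v_s))/2$, whose unique minimizer is $0$. So eventually it exceeds its value at $0$ whenever $\|v\|_\infty=r$, and by convexity whenever $\|v\|_\infty\ge r$. Therefore $|\hat F_\gamma|<r$ on $S$ for every $\gamma$.

The mean value theorem now turns (2) into

$$\big(\phi''(0)\hat{\mathbf D}\mathbf K+2\gamma I\big)\hat c=\delta|\phi'(0)|\,\hat b,\qquad \hat b_s=\frac{\hat p_s^+-\hat p_s^-}{\delta},\qquad \hat{\mathbf D}_{ss}=\frac{\hat p_s^+\phi''(v'_s)+\hat p_s^-\phi''(v''_s)}{\phi''(0)},$$

with $|v'_s|,|v''_s|<r$. Thus $\hat F_\gamma(x)$ is a positive multiple of $\Xi(t,\hat{\mathbf D},\hat b)$. Choosing first $r$, then $\delta$, and then the tolerance small enough puts $(\hat{\mathbf D},\hat b)$ in $\mathcal N$. ∎

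### A.2 Proof of Lemma 7

Let $\mu(z)=K(z,z)^{1/2}$, which lies in some interval $[\mu_0,\mu_1]$ with $\mu_0>0$. Put $\tilde K_b(z)=K(b,z)/(\mu(b)\mu(z))$. The ratio $K_b/K_o$ is a constant multiple of $\tilde K_b/\tilde K_o$. So it suffices to show that each $\tilde K_b$ is $\alpha$-Hölder on every closed ball $\Omega\subset O$ that avoids $b$.

Put $L=2\mu_1\rho(b,\Omega)^{-\alpha}$. Take distinct $a,x\in\Omega$ so close that $g=3L\rho(a,x)^\alpha/(\lambda\mu_0)\le1$. Let $r=\tilde K_b(a)\in(-1,1)$, and choose $\sigma\in\{\pm1\}$ with $\sigma r\ge0$. The function

$$F=\frac{\mu}{1-r^2}\Big((g+|r|)\tilde K_a-\sigma(1+g|r|)\tilde K_b\Big)$$

is a combination of $K_a$ and $K_b$. Its values $F(a)=g\mu(a)$ and $F(b)=-\sigma\mu(b)$ have the same signs as its coefficients. It is $(L,\alpha)$-Hölder on $\{a,b\}$, and $2L\rho(a,x)^\alpha<\lambda F(a)$.

Since there is no aligned trap, $F(x)\ge0$. Using $\tilde K_a\le1$, we obtain $\sigma\tilde K_b(x)\le\sigma\tilde K_b(a)+g$.

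If $\tilde K_b(a)\tilde K_b(x)\ge0$, we can exchange $a$ and $x$ with a common $\sigma$, which gives $|\tilde K_b(a)-\tilde K_b(x)|\le g$. Otherwise we split $[a,x]$ at a zero of $\tilde K_b$ and obtain the bound $2g$. Pairs that are not close are covered by $|\tilde K_b|\le1$. ∎

### A.3 Proof of Lemma 8

We use three facts from Hurewicz and Wallman (1941, Chapters III–V).

1. The set of points of $\mathbb R^J$ with at most $j$ rational coordinates has topological dimension at most $j$.
2. A compact metric space of dimension at most $j$ has arbitrarily fine finite covers by open sets in which no point lies in more than $j+1$ sets.
3. If no set in a finite open cover of a $d$-cube meets two opposite faces, some point lies in at least $d+1$ sets. This is Lebesgue's covering theorem.

Let $I\subset O$ be a closed cube of side $l$. For distinct $z,z'\in I$, the function $H=K_z/K_o(z)-K_{z'}/K_o(z')$ is nonzero. Since $\|H\|^2$ is a combination of $H(z)$ and $H(z')$, we have $H(x)\ne0$ for some $x\in\{z,z'\}$. This says that $K_x/K_o$ separates $z$ from $z'$.

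By compactness, there are $J\ge d'$ such functions, forming a map $U:I\to\mathbb R^J$, and a $\delta>0$ such that $|U(z)-U(z')|<\delta$ implies $\rho(z,z')<l$.

Suppose that every projection of $U(I)$ onto $d'$ coordinates is a null set. Then almost every translate of $U(I)$ contains no point with $d'$ rational coordinates. By Fact 1, $\dim U(I)\le d'-1\le d-1$. Pulling back a fine cover from Fact 2 contradicts Fact 3. Hence some $d'$ of the coordinates form a map $u$ with $|u(O)|>0$.

Let $(z_i)$ be dense in $O$. The increasing union of the sets $\operatorname{conv}u(\{z_1,\dots,z_i\})$ is convex, and its closure contains $u(O)$. The boundary of a convex set is null. So $|u(O)\cap\operatorname{conv}u(Z)|>0$ for some finite $Z\subset O$, which we enlarge to contain $o,x_1,\dots,x_{d'}$. Finally, $O\setminus Z$ is a countable union of closed balls, and one of them serves as $\Omega$. ∎

### A.4 Proof of Lemma 9

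Let $\iota:A\to\Omega$ be a Borel right inverse of $u$, for example the lexicographically smallest preimage. Write points of $\mathbb R^{d'}$ as $(v,w)\in\mathbb R^{d'-1}\times\mathbb R$. Define $\Psi(v,w)=K_{\iota(v,w)}$ on $A$ and $\Psi=0$ elsewhere.

The function $\Psi$ is bounded and compactly supported, with values in the separable space $\mathcal H$. So its Fourier transform $\hat\Psi(\xi,\omega)=\int\Psi(v,w)e^{-i(\xi\cdot v+\omega w)}\,dv\,dw$ is square integrable.

**The layers.** Put $\epsilon=\kappa m$. For $\theta\in[0,1]^{d'-1}$ and $t\in\mathbb R$, let

$$\ell(v,w)=w-\theta\cdot v-t,\qquad G=K_{x_{d'}}-\sum_{j<d'}\theta_jK_{x_j}-tK_o .$$

Then $G=K_o\cdot(\ell\circ u)$ on $O$.

For the hinge loss, set $\chi_+=\chi_-=1$. For a smooth loss, let $\chi$ be the $2\pi$-periodic indicator of $[-\pi/4,\pi/4]$, and set

$$\chi_+(v)=\chi(\zeta\cdot v+\varphi),\qquad\chi_-(v)=\chi(\zeta\cdot v+\varphi+\pi),\qquad\zeta\in[1/m,2/m]^2,\quad\varphi\in[0,2\pi].$$

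Write $p_\pm(v)=(v,\,t+\theta\cdot v\pm\epsilon)$, and give the label $y=\pm1$ to the points of

$$T_\pm=\{\iota(p_\pm(v)):p_\pm(v)\in A,\ \chi_\pm(v)=1\}.$$

On these sets $yG=\epsilon K_o$, which proves (L2).

For a smooth loss, $\chi_+(v)=\chi_-(v')=1$ implies $|\zeta\cdot(v-v')|\ge\pi/2$, and hence $|v-v'|\ge m/2$. Oppositely labeled points $s,s'$ therefore satisfy $2m\le4L_u\rho(s,s')^\alpha$, which proves (L4).

Define

$$D=\int\big(\chi_+(v)\Psi(p_+(v))-\chi_-(v)\Psi(p_-(v))\big)\,dv,\qquad M=\sum_\pm\int\chi_\pm(v)\mathbb 1_A(p_\pm(v))\,dv .$$

If $yF\ge m$ on $T_+\cup T_-$, then $\langle F,D\rangle\ge mM$, so

$$\|F\|\,\|D\|\ge mM.\tag{3}$$

**$D$ is small on average.** Let $\nu$ be the product of Lebesgue measure in $t$ and the uniform distribution on the other parameters. Let $D_0$ be the value of $D$ when $\chi_\pm=1$. Its Fourier transform in $t$ is $2i\sin(\epsilon\omega)\hat\Psi(-\omega\theta,\omega)$. Plancherel's theorem and the substitution $\xi=-\omega\theta$ give

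$$\int\|D_0\|^2d\nu\le\frac2\pi\int\frac{\sin^2(\epsilon\omega)}{|\omega|^{d'-1}}\,\|\hat\Psi(\xi,\omega)\|^2\,d\xi\,d\omega .\tag{4}$$

For the hinge loss, $d'=2$ and $D=D_0$. Take $m=1$ and $\kappa=\epsilon\to0$. The ratio $\sin^2(\epsilon\omega)/(\epsilon|\omega|)$ is at most $1$ and tends to $0$ pointwise. So (4) is $o(\epsilon)$ by dominated convergence.

For a smooth loss, $d'=3$ and (4) is $O(\epsilon^2)$. Write $D=\frac14D_0+D_+-D_-$, where $D_\pm=\int(\chi_\pm(v)-\frac14)\Psi(p_\pm(v))\,dv$. Let $\chi_j$ be the Fourier coefficients of $\chi$. Parseval's identity in $\varphi$ and Plancherel's theorem in $t$ give

$$\int\|D_\pm\|^2d\nu=\frac1{2\pi}\sum_{j\ne0}|\chi_j|^2\ \mathbb E_{\theta,\zeta}\int\|\hat\Psi(-j\zeta-\omega\theta,\omega)\|^2d\omega .$$

The density of $\zeta$ is $m^2$. The new variable $\xi=-j\zeta-\omega\theta$ satisfies $d\zeta=j^{-2}d\xi$ and $|\xi|+|\omega|\ge1/m$. So the right side is at most $m^2\,\mathrm{tail}(m)$, where

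$$\mathrm{tail}(m)=\int_{|\xi|+|\omega|\ge1/m}\|\hat\Psi\|^2\longrightarrow0\quad\text{as }m\to0 .$$

Let $m\to0$ and $\kappa=(\mathrm{tail}(m)+m)^{1/2}$. Then $\int\|D\|^2d\nu=O(\epsilon^2)=O(\kappa\epsilon m)$.

For both losses we have shown that

$$\int\|D\|^2d\nu=o(\epsilon m).\tag{5}$$

**Choice of the parameters.** By Fubini's theorem, $\int M\,d\nu\ge|A|/2$. Uniformly along the sequence, $M$ is bounded and vanishes for $t$ outside a bounded interval. For each $z\in N$, the values of $t$ with $|\ell(u(z))|<c$ form an interval of length $2c$.

It follows that for a small constant $c>0$, the set of parameters with

$$M\ge c\quad\text{and}\quad|\ell(u(z))|\ge c\ \text{ for all }z\in N$$

has $\nu$-measure at least $c$. By (5), this set contains a parameter with $\|D\|^2=o(\epsilon m)$. Fix one.

The two bounds in (L1) now hold. Since $M>0$, some point of $A\subset\operatorname{conv}u(Z)$ has $|\ell|=\epsilon$, and eventually $\epsilon<c$. As $|\ell|\ge c$ on $u(Z)$, the affine function $\ell$ must take both signs there. This completes (L1).

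By (3), the weakly compact sets $\{F:\|F\|\le mM/(2\|D\|),\ y(s)F(s)\ge m\}$, for $s\in T_+\cup T_-$, have empty intersection. Here $D\neq0$ because $\langle G,D\rangle>0$. Some finite subfamily, indexed by $T$, already has empty intersection. For this $T$,

$$\kappa\|F_0\|^2\ge\frac{c^2\epsilon m}{4\|D\|^2}\longrightarrow\infty ,$$

which is (L3). ∎

### A.5 Proof of Lemma 10

If $F$ has least norm in a closed convex set containing $H$, then

$$\langle F,H\rangle\ge\|F\|^2\qquad\text{and}\qquad\|H-F\|^2\le\|H\|^2-\|F\|^2 .\tag{6}$$

For $a\in\Gamma$ and $\sigma\in\{\pm1\}$, let $F_a^\sigma$ have least norm in $\{F\in\mathcal C:\sigma F(a)\ge1\}$. This set is nonempty by strict positive definiteness.

**Step 1: if $\sigma F_a^\sigma(x)<0$ for consecutive points $a,x$ of $N$, the required trap exists.** After changing all signs if necessary, assume $\sigma=1$.

Suppose that $F_0(a)\ge1$. Then $F_a^+=F_0$, so $F_0(x)<0$. For small $\delta>0$, choose $a'\in[a,x]$ with $F_0(a')=1-\delta$. Applying (6) in $\mathcal C$ and using the competitor $F_0/(1-\delta)$ gives

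$$\|F_{a'}^+-F_0\|^2\le\|F_{a'}^+\|^2-\|F_0\|^2\le\big((1-\delta)^{-2}-1\big)\|F_0\|^2 .$$

So $F_{a'}^+(x)<0$ for small $\delta$. Replacing $a$ by $a'$, we may assume $F_0(a)<1$.

The Karush–Kuhn–Tucker conditions give $F_a^+=\sum_{s\in T\cup\{a\}}c_sK_s$, with $y(s)c_s\ge0$ on $T$ and $c_a\ge0$. Nonzero coefficients occur only at active constraints. Moreover $c_a>0$, since otherwise $F_a^+=F_0$.

Let $S=\{s:c_s\ne0\}$ and $f(a)=1$. On $S\cap T$, put $f=my$ for a smooth loss, and let $f$ be a small positive multiple of $y$ for the hinge loss. By (L4) and $Lr_0^\alpha\ge2$, the function $f$ is $(L,\alpha)$-Hölder. This is an aligned trap.

**Step 2: otherwise, the solutions along $N$ are close to one another.** Suppose that $\sigma F_a^\sigma(x)\ge0$ for every tuple of the sequence, both signs, and all consecutive $a,x$ in either order. Below, $\kappa$ is small and implied constants do not depend on the tuple.

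Put $W_\sigma=\max_{a,z\in N}|F_a^\sigma(z)|\ge1$. Fix $\sigma$ and omit it from $F_a^\sigma$ and $W_\sigma$. By (L1), $|\langle F_a,G\rangle|\le CW$ for all $a\in N$.

Choose $b\in N$ with $\sigma G(b)>0$. By (L1) and (L2), $CG/\kappa$ is feasible for the problem defining $F_b$. So (6) gives

$$\kappa\|F_0\|^2\le\kappa\|F_b\|^2\le C\langle F_b,G\rangle\le C^2W .\tag{7}$$

For consecutive $a,x$, define

$$H=\frac{F_a+\sigma G/G(x)}{1-C^2\kappa}.$$

By (L1) and (L2), $H\in\mathcal C$. Since $\sigma F_a(x)\ge0$, we also have $\sigma H(x)\ge1$. Hence (6) yields

$$\|F_x\|^2+\|H-F_x\|^2\le\|H\|^2\le\|F_a\|^2+O\big(\kappa\|F_a\|^2+W\big).\tag{8}$$

Starting from (7) and iterating (8) along the fixed sequence $N$ gives $\kappa\|F_a\|^2=O(W)$ for all $a\in N$. So the error term in (8) is $O(W)$.

Exchanging $a$ and $x$ gives $\|F_a\|^2\le\|F_x\|^2+O(W)$. Substituting this into (8) gives $\|H-F_x\|^2=O(W)$. Also $|H-F_a|=O(1+\kappa W)$ on $N$. Summing along $N$, we obtain

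$$|F_a^\sigma(z)-F_{a'}^\sigma(z)|=O(e_\sigma)\quad\text{for all }a,a',z\in N,\qquad e_\sigma=\sqrt{W_\sigma}+\kappa W_\sigma .\tag{9}$$

**Step 3: a contradiction.** Suppose first that $\sigma F_0\le1$ on $N$ for some $\sigma$. Then $F_z^\sigma(z)=\sigma$ for all $z\in N$, because an inactive constraint at $z$ would force $F_z^\sigma=F_0$. Taking $a'=z$ in (9) gives $W_\sigma\le1+O(e_\sigma)$. Hence $W_\sigma=O(1)$.

Otherwise, for each $\sigma$ there is an $a\in N$ with $F_a^\sigma=F_0$. Taking $a'=z$ in (9) gives $\sigma F_0(z)\ge-O(e_\sigma)$ on $N$. So $|F_0|=O(e_++e_-)$ on $N$. Using (9) again gives $W_++W_-=O(e_++e_-)$. Hence $W_\pm=O(1)$.

In both cases (7) gives $\kappa\|F_0\|^2=O(1)$, which contradicts (L3). ∎

### A.6 Proof of Lemma 11

Suppose that no trap exists. Write $\bar F=F/K_o$ on $O$, and let $\mathcal H_S$ be the span of $\{K_s:s\in S\}$. If $o\in S\subset O$ and $F\in\mathcal H_S$, Lemma 7 shows that $\bar F$ is locally Lipschitz on $O\setminus S$.

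A *fan* is a triple $(S,F,z)$ with $S\subset O$ finite, $o\in S$, $F\in\mathcal H_S$ and $z\in O\setminus S$, such that:

- (F1) $\rho(s,z)+\rho(s',z)<4\rho(s,s')$ for all distinct $s,s'\in S$;
- (F2) $|\bar F(s)-\bar F(z)|<\rho(s,z)$ for all $s\in S$;
- (F3) $\bar F$ is differentiable at $z$, and $z$ is a Lebesgue point of $|\nabla\bar F|^2$.

Its *slope* is $|\nabla\bar F(z)|$. For any $z\in O\setminus\{o\}$, the triple $(\{o\},0,z)$ is a fan. Given a fan, let $p\in\mathcal H_{S\cup\{z\}}$ equal $1$ at $z$ and $0$ on $S$.

**Step 1: every slope is at most $M=9C_0^2/\lambda$.** Consider a fan with positive slope. For $t>0$, let

$$H=F-\bar F(z)K_o+\frac{9C_0t}{\lambda}\,p .$$

By (F2), $|H(s)|\le C_0\rho(s,z)$ on $S$. By (F1), $H$ is $4C_0$-Lipschitz on $S\cup\{z\}$ for small $t$.

Let $x$ lie at distance $t$ from $z$ in the direction $-\nabla\bar F(z)$. Then $2\cdot4C_0t<\lambda H(z)$, so the absence of traps gives

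$$0\le H(x)=t\Big(\frac{9C_0}{\lambda}-K_o(z)|\nabla\bar F(z)|\Big)+o(t).$$

This proves the claim.

**Step 2: the squared slope can always be increased by $c^2/8$, where $c=\lambda/11$.** Choose an orthonormal basis $e,e'$ with $e\perp\nabla\bar F(z)$. For small $h>0$, put $z'=z+he$ and $S'=S\cup\{z,z'\}$. Let $q,q'\in\mathcal H_{S'}$ equal $1$ at $z$ and $z'$ respectively, and vanish on the rest of $S'$.

The function $q-4q'$ is $(5/h)$-Lipschitz on $S'$ and equals $1$ at $z$. Since there is no trap, $q\ge4q'$ on $B(z,ch)$. In the same way, $q'\ge4q$ on $B(z',ch)$.

We have $p=q+p(z')q'$, and $p\to1$ uniformly on $B(z,2h)$ as $h\to0$. Hence $q'\le\frac15+o(1)$ on the first ball and $q'\ge\frac45-o(1)$ on the second. For small $h$, the function $b=K_o(z')\,q'/K_o$ therefore satisfies

$$b(z)=0,\qquad b(z')=1,\qquad b<\tfrac14\ \text{on }B(z,ch),\qquad b>\tfrac34\ \text{on }B(z',ch).$$

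Let

$$R=\Big\{z+te+t'e':0\le t\le h,\ |t'|\le\frac{ch}{8M}\Big\},\qquad E=R\cap\{\tfrac14\le b\le\tfrac34\}.$$

The set $E$ avoids both balls. On each segment of $R$ with fixed $t'\ne0$, the function $b$ is Lipschitz and crosses $[\frac14,\frac34]$. So $\int_Eh|\nabla b|\ge|R|/2$, and the Cauchy–Schwarz inequality gives $\int_Eh^2|\nabla b|^2\ge|R|/4$.

Define $F^\pm\in\mathcal H_{S'}$ by $\bar F^\pm=\bar F\pm chb$. The parallelogram law and (F3) give

$$\int_E\Big(\tfrac12|\nabla\bar F^+|^2+\tfrac12|\nabla\bar F^-|^2-|\nabla\bar F(z)|^2\Big)\ge\Big(\frac{c^2}4-o(1)\Big)|R| .$$

By the theorems of Rademacher and Lebesgue, almost every point of $E$ satisfies (F3) for both $F^+$ and $F^-$. So for small $h$ there are such a point $z''\in E$ and a sign with

$$|\nabla\bar F^\pm(z'')|^2\ge|\nabla\bar F(z)|^2+c^2/8 .$$

It remains to check that $(S',F^\pm,z'')$ is a fan for small $h$.

Condition (F1) persists for pairs in $S$ because it is strict and $z''\to z$. For a pair with exactly one point in $S$, the left side divided by $\rho(s,s')$ tends to $1$. For the pair $z,z'$, the left side is at most $h+2ch<4h$.

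Condition (F2) persists on $S$ because $\bar F^\pm=\bar F$ there and $\bar F^\pm(z'')\to\bar F(z)$. For $s\in\{z,z'\}$, differentiability at $z$ and Step 1 give

$$|\bar F^\pm(s)-\bar F^\pm(z'')|\le\frac{ch}8+o(h)+\frac{3ch}4<ch<\rho(s,z'').$$

This proves Step 2. Repeating it finitely many times contradicts Step 1. ∎

### A.7 Proof of Theorem 4 and Proposition 5

Put $f=2\eta-1$ and $L=2C_\alpha$, and let $\mathcal X_P$ be the support of $P_X$. Since $\Delta_{\mathcal V}(P,Q;1/j)$ is finite for every integer $j\ge1$, for $Q_X$-almost every $x$ we have

$$2L\,\rho(x,\mathcal X_P)^\alpha\le|f(x)|.\tag{10}$$

By dominated convergence, it suffices to show that the error probability tends to zero at each such $x$ with $f(x)\ne0$. We treat $f(x)>0$; the other case is symmetric.

**Proof of Theorem 4.** We may work on $\mathbb R$, where $\mathcal H=H^1(\mathbb R)$ and $\|F\|^2=\frac12\int(F^2+F'^2)$. Let $F_\gamma$ be the population minimizer. Truncation to $[-1,1]$ increases neither the loss nor the norm, so $|F_\gamma|\le1$.

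Steinwart and Christmann (2008, Theorem 5.9) show that there is a measurable subgradient $g(X,Y)$ of the loss at $F_\gamma(X)$ such that

$$\|\hat F_\gamma-F_\gamma\|\le\frac1\gamma\Big\|\frac1n\sum_ig(X_i,Y_i)K_{X_i}-\mathbb E\,g(X,Y)K_X\Big\| .$$

Here $|g|\le4$, so the right side has mean at most $4/(\gamma\sqrt n)$. It therefore suffices to prove that $\liminf_{\gamma\to0}F_\gamma(x)>0$.

Let $f^*=f$ for the square loss and $f^*=\operatorname{sign}f$ for the hinge loss. At each point, $f^*$ minimizes the conditional risk.

*Claim.* $F_\gamma(a)\to f^*(a)$ for every $a\in\mathcal X_P$, provided $f(a)\ne0$ in the hinge case.

Since $\mathcal H$ is dense in $L^2(P_X)$, the excess $\phi$-risk of $F_\gamma$ tends to zero. It equals $\int(F_\gamma-f)^2dP_X$ for the square loss and $\int|f||F_\gamma-f^*|\,dP_X$ for the hinge loss. So $F_\gamma\to f^*$ in $P_X$-measure near $a$.

Suppose that $F_\gamma(a)\le f^*(a)-3\delta$ along a sequence $\gamma\to0$. Choose $r>0$ such that $f^*>f^*(a)-\delta$ on $\mathcal X\cap(a-r,a+r)$. Let $U_\gamma$ be the open subset of $(a-r,a+r)$ where $F_\gamma<f^*(a)-2\delta$.

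Adding to $F_\gamma$ a small nonnegative test function supported in $U_\gamma$ does not increase the loss. So it cannot decrease the norm, which means that $F_\gamma''\le F_\gamma\le1$ on $U_\gamma$ in the sense of distributions.

Let $a_\gamma$ be the point outside $U_\gamma$ nearest to $a$. Convergence in measure and $a\in\mathcal X_P$ imply $a_\gamma\to a$. Say $a_\gamma<a$. Then $F_\gamma'\le-\delta/|a-a_\gamma|$ somewhere between the two points.

Since $F_\gamma''\le1$ on $U_\gamma$, from there up to $a+r$ the function keeps decreasing, remains in $U_\gamma$, and has slope at most $2r-\delta/|a-a_\gamma|$. Hence $F_\gamma(a+r)\to-\infty$, a contradiction. The case $a_\gamma>a$ and upward deviations are symmetric. This proves the claim.

If $x\in\mathcal X_P$, the claim finishes the proof. Otherwise let $a$ be a nearest point of $\mathcal X_P$. By (10), $f(a)\ge f(x)/2>0$. Off the support, $F_\gamma''=F_\gamma$.

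If $x$ lies in an unbounded component of $\mathbb R\setminus\mathcal X_P$, then $F_\gamma(x)=F_\gamma(a)e^{-|x-a|}$ has a positive limit.

Otherwise let $b$ be the other endpoint of the component, and put $p=|x-a|\le q=|x-b|$. Then $F_\gamma(x)$ is a fixed positive multiple of $F_\gamma(a)+wF_\gamma(b)$, where $w=\sinh p/\sinh q\le p/q$.

- For the hinge loss, the lower limit of this sum is at least $1-w>0$ if $p<q$. If $p=q$, then $f(b)>0$ too, and the limit is $2$.
- For the square loss, we use $wq^\alpha\le p^\alpha$ and (10). The limit is
$$f(a)+wf(b)\ge(1+w)f(x)-2Lp^\alpha\ge wf(x)>0 .$$

This completes the proof. ∎

**Proof of Proposition 5.** The function $\hat F=\frac1{2n}\sum_i(2Y_i-1)K_{X_i}$ takes values in $[-\frac12,\frac12]$, where the hinge loss is linear. It satisfies the optimality condition for $\gamma=1$, so it is the SVM solution.

Define $R$ by $LR^\alpha=f(x)$. Then $f\ge0$ on $B(x,R)$, and $f$ is bounded away from zero on $B(x,3R/4)$. By (10), the smaller ball has positive source mass. Hence, for some $c>0$,

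$$2\,\mathbb E\hat F(x)\ge c\,e^{-\frac34R\sqrt{\log n}}-e^{-R\sqrt{\log n}} .$$

The standard deviation of $\hat F(x)$ is at most $n^{-1/2}$, which is of smaller order than this mean. Chebyshev's inequality gives $\Pr(\hat F(x)\le0)\to0$. ∎
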